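# A SQUARE-ROOT LAW FOR THE MEMORY OF L-BFGS-ADMM IN DISTRIBUTED MULTI-AGENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

L-BFGS-ADMM is a distributed method in which each agent takes one unit quasi-Newton step per round. It has no line search, so its stability rests on a shift added to the curvature pairs. We determine how large this shift must be when $c$ pairs are stored. For local costs with curvature in $[m_f,M_f]$, the critical shift has order $(M_f-m_f)\sqrt c$ as $c\to\infty$. Above this order, the unmodified synchronous method converges linearly on every connected network. Below it, the method can fail to converge on a smooth, strongly convex problem over a tree. A local test of cost $\mathcal O(d)$ removes the dependence on memory.

## 1. Introduction

Many estimation and learning tasks over networks take the form

$$\underset{\hat w\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f_i(\hat w)+g(\hat w)\Big\},\tag{1}$$

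where only agent $i$ knows the smooth, strongly convex cost $f_i$, and $g$ is convex. First-order methods such as [2] are cheap but ignore curvature. The L-BFGS-ADMM method of Li, Voulgaris and Freris [1] uses curvature without extra communication, by letting each agent store $c$ secant pairs. Its unit steps are protected only by a shift made up of the ADMM penalties and a parameter $\epsilon$. The experiments in [1] suggest that more memory helps. We ask what it costs: *how large must the shift be when $c$ pairs are stored?*

Existing results leave this open for two reasons.

(i) The guarantees are conditional or concern other updates. The bound in [1, Theorem 1] is a contraction only if $\epsilon>\zeta\|H^{t+1}-H^t\|^2$ for some $\zeta>(m_f+M_f)/(2m_fM_f)$, where $H^t$ is the Hessian estimate. The a priori bound given there for this norm exceeds $2c(M_f+\epsilon)$, so it certifies no value of $\epsilon$. The full-memory analyses [3, 4] also need bounds on the estimates or their changes. The schemes in [5]–[7] modify the update or the step size.

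(ii) Classical failures of BFGS and L-BFGS, such as [8, 9], concern centralized line-search methods on nonconvex or nonsmooth functions. They give no threshold for the shift.

**Contributions**: (i) We prove global linear convergence of the unmodified method once the shift reaches $(3\sqrt c+7)(M_f-m_f)$. The condition does not involve the size or spectral gap of the network. (ii) We construct a counterexample of matching order, which starts from the prescribed zero initialization. (iii) We give a local safeguard under which a shift of order $M_f-m_f$ suffices for every memory.

We borrow the potential function of Byrd and Nocedal [10] and the idea of analyzing successive differences of ADMM iterates from He and Yuan [11]. Realizing prescribed secant pairs by smooth corrections of a quadratic is also an established device; see, e.g., [12, 13].

## 2. Preliminaries

### 2.1. Problem formulation

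The agents form a connected undirected graph with $m\ge2$ vertices, neighborhoods $\mathcal N_i$ and minimum degree $d_{\min}$. Let $E_s$, $L_s=E_s^\top E_s$, $L_u$ and $D$ be its incidence matrix, Laplacian, signless Laplacian and degree matrix, all acting on blocks in $\mathbb R^d$. Thus $L_s+L_u=2D$. Agent $l$ holds $g$, and $S^\top w=w_l$. Write $F(w)=\sum_i f_i(w_i)$.

*Assumption 1.* Each $f_i$ is $m_f$-strongly convex with $M_f$-Lipschitz gradient, where $0<m_f<M_f$. The function $g$ is proper, closed and convex.

Fix $\mu_z,\mu_\theta>0$ and $\epsilon\ge0$, and put $\mu=\mu_z/2$. We study the synchronous iteration of [1]:

$$\begin{aligned}
h^t&=\nabla F(w^t)+\phi^t+\mu L_sw^t+S\big(\lambda^t+\mu_\theta(w_l^t-\theta^t)\big),\\
w_i^{t+1}&=w_i^t-(H_i^t)^{-1}h_i^t,\\
\theta^{t+1}&=\mathbf{prox}_{g/\mu_\theta}(w_l^{t+1}+\lambda^t/\mu_\theta),\\
\phi^{t+1}&=\phi^t+\mu L_sw^{t+1},\qquad \lambda^{t+1}=\lambda^t+\mu_\theta(w_l^{t+1}-\theta^{t+1}).
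\end{aligned}\tag{2}$$

### 2.2. The L-BFGS estimate

The shift of agent $i$ is $a_i=\mu_z|\mathcal N_i|+\delta_{il}\mu_\theta+\epsilon$, and its pairs are

$$s_i^t=w_i^{t+1}-w_i^t,\qquad q_i^t=\nabla f_i(w_i^{t+1})-\nabla f_i(w_i^t)+a_is_i^t.$$

Set

$$R=M_f-m_f,\qquad \bar m=\tfrac12(M_f+m_f),\qquad \beta_i=a_i+\bar m,\qquad \sigma_i=\frac{R}{2\beta_i}.$$

Cocoercivity of $\nabla f_i-m_fI$ gives

$$\|q_i^t-\beta_is_i^t\|\le\sigma_i\beta_i\|s_i^t\|.\tag{3}$$

The matrix $H_i^t$ is obtained from $\gamma I$ by applying the update

$$H_+^{-1}=V^\top H^{-1}V+\frac{ss^\top}{q^\top s},\qquad V=I-\frac{qs^\top}{q^\top s},\tag{4}$$

with the pairs of iterations $t-c,\dots,t-1$, in that order. Pairs with $s=0$ are omitted.

Our results hold for each of two scalings. The first is the constant $\gamma=\beta_i$. The second, used in the experiments of [1], is $\gamma=\|q\|^2/q^\top s$ from the newest stored pair, with $\gamma=\beta_i$ if there is none. By (3), both satisfy $|\gamma/\beta_i-1|\le\sigma_i$.

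## 3. Proposed Method

Our analysis uses only one property of the steps. For a tolerance $\tau\ge0$ and $t\ge1$, it reads

$$\big\|h_i^t+q_i^{t-1}+(a_i+m_f)(s_i^t-s_i^{t-1})\big\|\le\tau\|s_i^t-s_i^{t-1}\|.\tag{5}$$

An L-BFGS step satisfies $H_i^ts_i^t=-h_i^t$ and $H_i^ts_i^{t-1}=q_i^{t-1}$. It therefore passes (5) whenever $\|H_i^t-(a_i+m_f)I\|\le\tau$. An agent can also enforce (5) directly.

**Algorithm 1** (guarded step of agent $i$ at iteration $t\ge1$)

1. Compute $s_i^t=-(H_i^t)^{-1}h_i^t$ by the two-loop recursion.
2. If (5) fails, reset $s_i^t=s_i^{t-1}-(h_i^t+q_i^{t-1})/(a_i+m_f)$.
3. Set $w_i^{t+1}=w_i^t+s_i^t$, perform the remaining updates in (2), and store the new pair.

*Remark*: The reset makes the left side of (5) zero. It is a forward-reflected step in the sense of [14], and it needs no additional gradient or message.

The next lemma shows when the guard is unnecessary. Let $\psi(x)=x-1-\ln x$.

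*Lemma 1.* With $\gamma=\beta_i$, every eigenvalue $b$ of $H_i^t/\beta_i$ satisfies $\psi(b)\le-c\ln(1-\sigma_i^2)$. With either scaling, if $\beta_i\ge(3\sqrt c+7)R$, then

$$\|H_i^t-(a_i+m_f)I\|\le(\sqrt c+1)R.$$

*Proof*: See Appendix A.

## 4. Convergence analysis

Define $\rho=\epsilon+\mu_zd_{\min}/4$ and $\Lambda=M_f+\max_ia_i$. Let $\underline\mu>0$ be the smallest eigenvalue of $\mu L_s+\mu_\theta SS^\top$, and let $w^\star$ stack $m$ copies of the minimizer of (1).

*Theorem 1.* Let Assumption 1 hold and let $\sum_i\phi_i^0=0$. Consider either

- (a) the unmodified iteration (2), with $\rho\ge(3\sqrt c+7)R$; or
- (b) Algorithm 1, with any memory and $\rho\ge3\tau+4R$.

Then

$$\|w^t-w^\star\|^2\le C_0\Big(1+\kappa_0\frac{\min\{m_f,\underline\mu\}}{\Lambda}\Big)^{-t},$$

where $\kappa_0>0$ is an absolute constant and $C_0$ does not depend on $t$.

*Proof*: See Appendix B.

Inserting Lemma 1 into the condition of [1] would require $\epsilon$ of order $cR^2/m_f$. Theorem 1 improves on this because the error in (5) multiplies the *change* of the step, which ADMM dissipates.

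For the converse, let $\beta=2\mu_z+\epsilon+\bar m$ and $\sigma=R/(2\beta)$. These are the values of $\beta_i$ and $\sigma_i$ for an agent $i\ne l$ with two neighbors. Put $b_0=1$, and let $b_p\in(0,b_{p-1})$ be the smaller root of

$$(1-x)(b_{p-1}-x)=\sigma^2b_{p-1}.\tag{6}$$

*Theorem 2.* Fix $0<m_f<M_f$, $\epsilon\ge0$, $\mu_z,\mu_\theta>0$ and $c\ge2$. Suppose that $b_{c-1}<\mu_z/\beta$. This holds in particular if

$$(c-2-\ln c)\,\sigma^2\ge\psi(\mu_z/\beta).\tag{7}$$

Then there are a tree and $C^\infty$ functions $f_i,g$ on $\mathbb R^4$, satisfying Assumption 1, for which the iterates $w^t$ of (2), started from zero, do not converge.

*Proof*: See Appendix C.

The mechanism is as follows. The update (4) is unchanged when a pair is rescaled, so a very faint signal can give an idle agent an estimate with eigenvalue close to $\beta b_{c-1}$. We choose a signal that keeps its shape along a path of agents. A larger message behind it is then multiplied by about $\mu_z/(\beta b_{c-1})>1$ at every hop. The regularizer stores part of the resulting pulse in a slow mode that the path cannot see, and later uses it to restart the process.

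Let $\epsilon^\star(c)$ be the infimum of all $\epsilon_0\ge0$ with the following property: for every $\epsilon\ge\epsilon_0$ and all $\mu_z=2\mu_\theta>0$, iteration (2) converges from zero on every network and every problem satisfying Assumption 1.

*Corollary 1.* For $c\ge4$,

$$\tfrac13R\sqrt{c-2-\ln c}-\bar m\ \le\ \epsilon^\star(c)\ \le\ (3\sqrt c+7)R.$$

The same law governs the penalty. If $\mu_z\ge\epsilon+\bar m$, convergence always holds when $\mu_z\ge(12\sqrt c+28)R$, and it can fail when $\mu_z\le\frac14R\sqrt{c-2-\ln c}$.

*Proof*: The convergence claims follow from Theorem 1. Put $c'=c-2-\ln c$. If $\epsilon=R\sqrt{c'}/3-\bar m\ge0$, take $\mu_z=R\sqrt{c'}/15$. Then $\mu_z/\beta=1/7$ and $c'\sigma^2=225/196>\psi(1/7)$, so (7) holds. In the last claim, $\beta\le3\mu_z$, whence $c'\sigma^2\ge4/9>\psi(1/3)\ge\psi(\mu_z/\beta)$. ∎

## 5. Examples

The following are evaluations of the theorems, not simulations.

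*Short memories can fail.* Take $m_f=1$, $M_f=9$, $\epsilon=\mu_\theta=1$ and $\mu_z=2$. Then $\sigma=0.4$ and $\mu_z/\beta=0.2$. Recursion (6) gives $b_1,\dots,b_6\approx0.600,\ 0.431,\ 0.328,\ 0.258,\ 0.206,\ 0.166$. Every memory $c\ge7$ therefore fails on some instance.

*Memory alone can cause failure.* Take $m_f=1$, $M_f=2$, $\epsilon=48.5$ and $\mu_z=2\mu_\theta=10$. Every instance is solved when $c\le215$. For each $c\ge21352$, some instance is not.

*Quadratic costs hide the effect.* Let $f_i$ be quadratic and put $G_i=\nabla^2f_i+a_iI$. Each update compresses $G_i^{1/2}H^{-1}G_i^{1/2}-I$ by an orthogonal projection. Hence $\frac{1-\sigma_i}{1+\sigma_i}G_i\preceq H_i^t\preceq\frac{1+\sigma_i}{1-\sigma_i}G_i$. If $\rho\ge12R$, this gives (5) with $\tau=5R/2$, so every memory converges.

The bounds in Corollary 1 differ asymptotically by a factor of nine, and we do not determine the exact constant. The counterexample uses a large tree and widely separated scales, so it describes the worst case only. Theorem 1 does not cover asynchronous activation.

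## Appendix

### A. Proof of Lemma 1

Drop the index $i$ and normalize $\beta_i=\|s\|=1$. Let $\Psi(H)=\operatorname{tr}H-\ln\det H-d$, which is the sum of $\psi\ge0$ over the eigenvalues of $H$. Put $x=q^\top s$ and $r=s^\top Hs$. The update satisfies

$$\operatorname{tr}H_+=\operatorname{tr}H-\|Hs\|^2/r+\|q\|^2/x,\qquad \det H_+=(x/r)\det H.$$

We have $\|Hs\|^2\ge r^2$ and $r-\ln r\ge1$. Moreover, (3) gives $\|q\|^2\le2x-1+\sigma^2$. Therefore

$$\Psi(H_+)-\Psi(H)\le1-\frac{1-\sigma^2}{x}-\ln x\le-\ln(1-\sigma^2).$$

Since $\Psi(I)=0$, the first claim follows.

Now suppose $\sigma\le1/(6\sqrt c+14)$, and put $\eta=-c\ln(1-\sigma^2)\le1.003\,c\sigma^2$. The inequality $\psi(b)\ge(b-1)^2/(2\max\{1,b\})$ gives

$$|b-1|\le\sqrt{2\eta}+2\eta\le1.76\sqrt c\,\sigma.$$

For a general scaling, (4) shows that $H(\gamma)^{-1}=\gamma^{-1}X+Y$, with $X,Y\succeq0$ independent of $\gamma$. Thus $(1-\sigma)H(1)\preceq H(\gamma)\preceq(1+\sigma)H(1)$, and $\|H(\gamma)-I\|\le(1+2\sqrt c)\sigma$. Undo the normalization and use $\beta_i-a_i-m_f=R/2$. ∎

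### B. Proof of Theorem 1

By Lemma 1, case (a) satisfies (5) with $\tau=(\sqrt c+1)R$. In both cases we may thus assume (5) and $\rho\ge3\tau+4R$. Write $\Delta x^t=x^t-x^{t-1}$, and take $t\ge2$. Define

$$E=\begin{bmatrix}\sqrt\mu\,E_s\\ \sqrt{\mu_\theta}\,S^\top\end{bmatrix},\qquad Q=\epsilon I+\mu L_u,\qquad r^t=E(w^t-\mathbf 1\otimes\theta^t),\qquad \zeta^t=Es^t+r^t.$$

The block-diagonal matrix of shifts is $A=Q+E^\top E$. Set

$$y^t=q^t-(A+m_fI)s^t,\qquad e^t=-h^t-(A+m_fI)s^t,\qquad \pi_t=\langle y^t,s^t\rangle.$$

Cocoercivity and (5) give

$$\|y^t\|^2\le R\pi_t,\qquad \|e^t-y^{t-1}\|\le\tau\|\Delta s^t\|.\tag{8}$$

By (2), $h^t=\nabla F(w^t)+\phi^t+S\lambda^t+E^\top r^t$ and $\Delta(\phi^t+S\lambda^t)=E^\top r^t$. Taking differences yields

$$Q\Delta s^t+E^\top\Delta\zeta^t+E^\top r^t+m_fs^t+y^{t-1}+\Delta e^t=0.\tag{9}$$

Also $\Delta\zeta^t=Es^t-[0;\sqrt{\mu_\theta}\,\Delta\theta^t]$, so

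$$\langle Es^t,\Delta\zeta^t+r^t\rangle=\langle\zeta^t,\Delta\zeta^t\rangle+\langle\Delta\lambda^t,\Delta\theta^t\rangle.$$

The last term is nonnegative because $\lambda^t\in\partial g(\theta^t)$ for $t\ge1$. Put $\ell_t=\mu\|E_ss^t\|^2$. The inner product of (9) with $2s^t$ gives

$$\Delta\big(\|s^t\|_Q^2+\tfrac12\ell_t+\|\zeta^t\|^2\big)+U_t+2m_f\|s^t\|^2+2\langle y^{t-1}+\Delta e^t,s^t\rangle\le0,\tag{10}$$

where $U_t=\|\Delta s^t\|_Q^2+\|\Delta\zeta^t\|^2-\frac12\ell_t+\frac12\ell_{t-1}$.

We have $\|\Delta\zeta^t\|^2\ge\ell_t$ and $\ell_t+\ell_{t-1}\ge\frac\mu2\|E_s\Delta s^t\|^2$. Since $Q+\mu L_s/4\succeq\rho I$, it follows that

$$U_t\ge\rho\|\Delta s^t\|^2,\qquad U_t\ge\tfrac12\big(\|\Delta s^t\|_Q^2+\|\Delta\zeta^t\|^2\big).$$

For the last term of (10), write

$$\langle y^{t-1}+\Delta e^t,s^t\rangle=\pi_{t-1}+\Delta\langle e^t,s^t\rangle+\langle y^{t-1}-e^{t-1},\Delta s^t\rangle.$$

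Young's inequality and (8) give

$$\begin{aligned}
2|\langle y^{t-1},\Delta s^t\rangle|&\le\tfrac12\pi_{t-1}+2R\|\Delta s^t\|^2,\\
2|\langle e^{t-1},\Delta s^t\rangle|&\le\pi_{t-2}+(R+\tau)\|\Delta s^t\|^2+\tau\|\Delta s^{t-1}\|^2.
\end{aligned}$$

Define

$$\begin{aligned}
V_t&=\|s^t\|_Q^2+\tfrac12\ell_t+\|\zeta^t\|^2+2\langle e^t,s^t\rangle+\pi_{t-1}+\tau\|\Delta s^t\|^2,\\
W_t&=\tfrac14U_t+\tfrac12\pi_{t-1}+2m_f\|s^t\|^2.
\end{aligned}$$

As $3R+2\tau\le3\rho/4$, inequality (10) implies $V_t-V_{t-1}\le-W_t$. Another application of (8) gives

$$V_t\ge(\rho-R-\tau)\|s^t\|^2+\|\zeta^t\|^2\ge\tfrac23\rho\|s^t\|^2+\|\zeta^t\|^2.$$

We next bound $V_t$ from above, with absolute constants in $O(\cdot)$. Since $r^t$ lies in the range of $E$, equations (8) and (9) give

$$\underline\mu\|r^t\|^2\le\|E^\top r^t\|^2\le O(\Lambda)(W_t+W_{t-1}).$$

Hence, for $t\ge3$,

$$V_t\le O(\Lambda)\big(\|s^t\|^2+\|s^{t-1}\|^2\big)+2\|r^t\|^2\le O\Big(\frac{\Lambda}{\min\{m_f,\underline\mu\}}\Big)(V_{t-2}-V_t).$$

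So $V_t$ decays at the stated rate, and $s^t,r^t,e^t,h^t$ tend to zero geometrically. Consequently $w^t,\phi^t,\lambda^t$ converge, and all $w_i^t$ and $\theta^t$ share a limit $\hat w$. Summing $h_i^t$ over $i$ gives $\sum_i\nabla f_i(\hat w)+\lambda^\infty=0$, with $\lambda^\infty\in\partial g(\hat w)$. Thus $\hat w$ solves (1), and summing the steps proves the bound. ∎

### C. Proof of Theorem 2

We first check that (7) suffices. The decrements $\Delta_p=b_{p-1}-b_p=\sigma^2b_{p-1}/(1-b_p)$ decrease, so $1-b_p\ge p\Delta_p$. Therefore

$$\psi(b_p)-\psi(b_{p-1})\ge\int_{b_p}^{b_{p-1}}\frac{1-x}{b_{p-1}}\,dx=\sigma^2\Big(1-\frac{\Delta_p}{2(1-b_p)}\Big)\ge\sigma^2\Big(1-\frac1{2p}\Big).$$

Summing gives $\psi(b_{c-1})>(c-2-\ln c)\sigma^2$, and $\psi$ decreases on $(0,1)$.

For the construction, let $K$ be a large integer, and set

$$N=\lceil e^{\sqrt K}\rceil,\qquad Z=e^{K^2},\qquad \delta=N^{-5}.$$

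The letter $C$ and the constants in $O(\cdot)$ and $\asymp$ do not depend on $K$. The letter $P$ denotes a polynomial in $K$. Both $C$ and $P$ may change from line to line. For fixed $a>0$ and $C>1$, we have $P\ll N^a\ll C^K\ll Z^a$.

#### C.1. The network and a linear model

The tree consists of a path $0,1,\dots,K+1$, a hub adjacent to agent $0$, and $N$ leaves adjacent to the hub. Take $l=0$. Agents $1,\dots,K$ have a cost $f$, defined in C.2. All other agents have cost $\bar m\|w\|^2/2$, so their estimates are always $\beta_iI$. The leaves start equal and remain equal.

We define $g$ through its conjugate:

$$g^*(k\xi)=k\big(\tfrac12\|\xi\|^2-\Gamma(\xi)\big).$$

Here $k>0$, and $\Gamma$ is $C^\infty$ with $\|\nabla^2\Gamma\|\le1/2$; both are chosen below. Then $g$ is $C^\infty$ and strongly convex.

Put $\xi^t=\lambda^t/k$ and $\nu=\mu_\theta/(k+\mu_\theta)$. After its first step, iteration (2) becomes

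$$\begin{gathered}
\xi^t=(1-\nu)\xi^{t-1}+\nu(w_0^t+u^t),\qquad \phi^t=\phi^{t-1}+\mu L_sw^t,\\
\beta_is_i^t+\bar mw_i^t+2\phi_i^t-\phi_i^{t-1}+\delta_{i0}k(2\xi^t-\xi^{t-1})=v_i^t,
\end{gathered}\tag{11}$$

where

$$u^t=\nabla\Gamma(\xi^t),\qquad v_j^t=(\beta I-H_j^t)s_j^t+\bar mw_j^t-\nabla f(w_j^t)\quad(1\le j\le K),$$

and $v_i^t=0$ for the other agents. The implicit equation for $\xi^t$ has a unique solution.

For now, treat $u$ and $v$ as free inputs. Then (11) is linear and acts identically on the four coordinates. Put $\varphi_j=\phi_j+\delta_{j0}k\xi$ on the path. The state $X^t$ lists

$$(w_j^t,\varphi_j^{t-1})_{j=0}^{K+1},\qquad w_{\rm hub}^t,\qquad w_{\rm leaf}^t,\qquad \phi_{\rm leaf}^{t-1},\qquad \xi^{t-1}.$$

The remaining variable $\phi_{\rm hub}$ is determined by $\sum_i\phi_i=0$. Let $\mathcal T$ be the transition matrix for one coordinate.

*Lemma 2.* For large $K$, one can choose $k$ so that $\nu\asymp1/N$ and the following hold. There are a linear functional $\Xi$ and a state $X_*$ of norm $O(1)$, with $\xi$-entry one and zero path entries, such that:

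- (a) $\mathcal TX_*=(1-\nu)X_*$ and $\Xi(X_*)=1$.
- (b) For all inputs, $\Xi(X^{t+1})=(1-\nu)\Xi(X^t)+\nu'u^t$, where $\nu'\asymp1/N$.
- (c) $\Xi(X)$ differs from the $\xi$-entry of $X$ by at most $P\|X\|/N$.
- (d) If $\Xi(X)=0$, then $\|\mathcal T^tX\|\le Pe^{-t/P}\|X\|$.

*Proof of Lemma 2*: We begin with an energy estimate for the system

$$(A+\mathcal M)s^t+\mathcal Mw^t+2\varphi^t-\varphi^{t-1}=0,\qquad \varphi^t=\varphi^{t-1}+\mathcal Lw^t\in\operatorname{range}\mathcal L.\tag{12}$$

Assume that the matrices are symmetric with norm $O(1)$, that $0\preceq\mathcal L\preceq A$ and $\mathcal M\succeq0$, and that $\mathcal L+2\mathcal M\succeq I/C$. The first equation is equivalent to $(A-\mathcal L)s^t+\mathcal Mw^{t+1}+\varphi^{t+1}=0$. Pairing it with $2w^{t+1}$ shows that $\mathcal E_t=\|w^t\|_{A-\mathcal L}^2+\|\varphi^t\|_{\mathcal L^+}^2$ satisfies

$$\mathcal E_t-\mathcal E_{t+1}=\|s^t\|_{A-\mathcal L}^2+\|w^{t+1}\|_{\mathcal L+2\mathcal M}^2\ge\big(\|w^{t+1}\|^2+\|\varphi^{t+1}\|^2\big)/C.$$

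Thus (12) decays like $Pe^{-t/P}$ whenever the pseudoinverse satisfies $\|\mathcal L^+\|\le P$.

Next consider the hub and its leaves, which we call the star. Put $\omega=\phi_{\rm hub}/N+\phi_{\rm leaf}$, so that

$$\omega^t=\omega^{t-1}+\frac\mu N(w_{\rm hub}^t-w_0^t).\tag{13}$$

Divide the hub's equation by $N$. The vector $x^t=(w_{\rm hub}^t,w_{\rm leaf}^t,\phi_{\rm leaf}^{t-1},\omega^{t-1})$ then obeys

$$x^{t+1}=\mathcal Sx^t+N^{-1}\mathbf b\,w_0^t,$$

where $\mathcal S$ and $\mathbf b$ are smooth in $1/N$ near zero.

At $1/N=0$, the variable $\omega$ is conserved. On $\omega=0$, the system is (12) with

$$A=\operatorname{diag}(\mu_z,\mu_z+\epsilon),\qquad \mathcal M=\operatorname{diag}(0,\bar m),\qquad \mathcal L=\mu\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

So $1$ is a simple eigenvalue. Its right eigenvector is $(-1/\bar m,-1/\bar m,1,1)$, and its left eigenvector is the functional $\omega$.

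For large $N$, it perturbs to a simple real eigenvalue, which we call $1-\nu$. This choice fixes $k$. By (13),

$$\nu=\frac{\mu}{N\bar m}\big(1+O(1/N)\big),\qquad k=\frac{\mu_\theta\bar m}{\mu}N+O(1).$$

Since $\omega(\mathbf b)=-\mu$, we can normalize the left eigenvector $\Omega=\omega+O(1/N)$ so that

$$\Omega(x^{t+1})=(1-\nu)\Omega(x^t)-\nu\bar mw_0^t.$$

It follows that $\Xi_0=\xi+\Omega/\bar m$ satisfies (b) with $\nu$ in place of $\nu'$. The identity $N\omega=k\xi-\sum_j\varphi_j$ gives $\Xi_0=(1+\mu_\theta/\mu)\xi+O(P/N)\|X\|$.

Let $X_*$ have $\xi=1$, zero path entries, and the right eigenvector with $\omega=k/N$ as its star entries. In one unforced step, both $\xi$ and $\omega$ are multiplied by $1-\nu$. Hence $\varphi_0$ stays zero and the path stays at rest. Taking $\Xi=\Xi_0/\Xi_0(X_*)$ proves (a)–(c).

Finally, $\mathcal T=\mathcal T_\infty+O(P/N)$, where $\mathcal T_\infty$ is obtained by letting $N\to\infty$ with $K$ fixed. Under $\mathcal T_\infty$, the entry $\xi$ is constant and drives the star, and these two drive the path. The path block is (12) with

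$$A=\operatorname{diag}(a_j),\qquad \mathcal M=\bar mI,\qquad \mathcal L=\mu L_{\rm path}+(\mu+\mu_\theta)\operatorname{diag}(1,0,\dots,0),$$

and $\|\mathcal L^{-1}\|=O(K^2)$. So the powers of $\mathcal T_\infty$ are bounded by $P$, and they decay like $Pe^{-t/P}$ on $\xi=0$.

Choose $t_1\le P$ such that $\mathcal T_\infty^{t_1}$ has norm at most $1/4$ on $\xi=0$. For $t\le t_1$, we have $\|\mathcal T^t-\mathcal T_\infty^t\|\le P/N$. Together with (c), this shows that $\mathcal T^{t_1}$ has norm at most $1/2$ on the invariant subspace $\ker\Xi$. This proves (d). ∎

By Lemma 2, unit impulses at time zero have the following responses, for $t\ge1$:

$$u:\quad X^t=\nu'(1-\nu)^{t-1}X_*+O(Pe^{-t/P}),\qquad\qquad v_j:\quad X^t=O(Pe^{-t/P}).\tag{14}$$

Fix an integer $T$ with $2(K+2c+3)\le T\le P$, so large that the decaying bounds in (d) and (14), summed over $t\ge T/2-2$, are below $Z^{-c-4}$.

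Directly from (11), the input $u^t$ first affects $w_j$ at time $t+j+1$. For $j\le K$, its coefficient there is $-J(\mu_z/\beta)^j$, where $J=2k\nu/\beta_0\asymp1$.

#### C.2. The local cost and the amplification

Choose $\hat\sigma<\sigma$ so close to $\sigma$ that the sequence $\hat b_p$, defined by (6) with $\hat\sigma$, still has $b:=\hat b_{c-1}<\mu_z/\beta$. Put $G=\mu_z/(\beta b)>1$ and $\vartheta=\arcsin\hat\sigma$. Let $\Pi$ be the plane of the first two coordinates, and let $w_\Pi$ denote the projection of $w$ onto it.

Start with $B_0=I$ and a unit vector $n_1\in\Pi$. For $p=1,\dots,c-1$:

- let $\hat q_p$ be $\cos\vartheta$ times the rotation of $n_p$ through $\vartheta$;
- let $B_p$ be the BFGS update of $B_{p-1}$ with the pair $(n_p,\hat q_p)$;
- let $n_{p+1}$ be a unit eigenvector for the larger eigenvalue of $B_p|_\Pi$.

Then $\|\hat q_p-n_p\|=\hat\sigma$ and $\|\hat q_p\|^2=\hat q_p^\top n_p$. Inductively, $B_p|_\Pi$ has trace $1+\hat b_{p-1}$ and determinant $\hat b_{p-1}(1-\hat\sigma^2)$. Its smaller eigenvalue is therefore $\hat b_p$.

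Let $n_{c+1}\in\Pi$ be a unit vector orthogonal to $n_c$. Put $\hat q_c=n_c$ and $\hat q_{c+1}=n_{c+1}$, and let $B_c$ be the update of $B_{c-1}$ with $(n_c,\hat q_c)$. By construction, there are constants $\kappa_p>0$ with

$$B_{p-1}n_p=\kappa_pn_p\quad(1\le p\le c+1),\qquad \kappa_{c+1}=b.\tag{15}$$

For $p<c$, let $Y_p$ be a scaled reflection of $\Pi$, extended by zero, such that $Y_pn_p=\beta(\hat q_p-n_p)$. It is symmetric, with norm $\beta\hat\sigma<R/2$. Take a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Define

$$f(w)=\frac{\bar m}2\|w\|^2+\frac12\sum_{p=1}^{c-1}w^\top Y_pw\;\chi\big(\log_Z\|w_\Pi\|+c+1-p\big)\,\chi\big(\log_Z\|w\|+c+1-p\big).$$

The corrections have disjoint supports. Differentiating the cutoffs contributes $O(1/\ln Z)$ to the Hessian. Hence $f$ is $C^\infty$ and satisfies Assumption 1 for large $K$. Moreover, $\nabla f(w)=\bar mw$ outside

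$$\mathcal A=\{w:\ \|w_\Pi\|\ge Z^{-c-1/2},\ \|w\|\le Z^{-3/2}\}.$$

Call a pair *neutral* if $q=\beta s$. A step whose endpoints lie outside $\mathcal A$ produces a neutral pair. By (4), a neutral update acts as

$$H^{-1}-\beta^{-1}I\ \longmapsto\ \mathcal P(H^{-1}-\beta^{-1}I)\mathcal P,\tag{16}$$

where $\mathcal P$ is the orthogonal projector onto $s^\perp$.

For $x\in\mathbb R^4$, write $X_*x$ for the state whose four coordinates are the corresponding multiples of $X_*$.

*Lemma 3.* Run (11) with the true terms $v$ and a prescribed input $u$. Suppose that $X^1=X_*x+O(Z^{-c-2})$, that agents $1,\dots,K$ initially store only neutral pairs, and that

$$u^p=-\delta Z^{p-c-1}n_p\qquad(1\le p\le c+1).\tag{17}$$

Then the following hold for $1\le j\le K$.

- (a) $w_j^{j+c+2}=J\delta G^jn_{c+1}+O(C^K/Z)$.
- (b) $v_j^t=O(C^K/Z)$ for $t\le j+c$, and
$$v_j^{j+c+1}=\beta(1-b)J\delta G^jn_{c+1}+O(C^K/Z).$$
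- (c) From time $j+c+2$ on, and for as long as $w_j^t\notin\mathcal A$, we have $H_j^t=\beta I+O(C^K/Z)$. Equality $H_j^t=\beta I$ holds once $t\ge j+2c+1$.

*Proof of Lemma 3*: Subtract the solution $(1-\nu)^{t-1}X_*x$, which vanishes on the path. Say that $w_j^t$ belongs to *front* $t-j-1$.

Information travels one edge per iteration. Values on fronts $p\le0$ therefore agree with those of the unforced linear model. They are $O(PZ^{-c-2})$ and lie outside $\mathcal A$.

We prove by induction on $p=1,\dots,c+1$ that, for $0\le j\le K$,

$$w_j^{j+p+1}=\ell_{j,p}n_p+O(C^KZ^{p-c-2}),\qquad \ell_{j,p}=J\delta Z^{p-c-1}\Big(\frac{\mu_z}{\beta\kappa_p}\Big)^j,\tag{18}$$

and that the value of agent $K+1$ on front $p$ is $O(C^KZ^{p-c-1})$.

By the induction hypothesis, all path values on earlier fronts are $O(C^KZ^{p-c-2})$. Agent $0$, the star and $\xi$ form a linear system of fixed size with bounded coefficients, driven by $u$ and $w_1$. This gives (18) for $j=0$.

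Now let $1\le j\le K$ and $t=j+p$. For $p'<p$, we have $\ell_{j,p'}=Z^{p'-c-1+o(1)}$. By (18) and the definition of $f$, the pair ending on front $p'$ equals

$$\ell_{j,p'}\big[(n_{p'},\beta\hat q_{p'})+O(C^K/Z)\big].$$

Since $p-1\le c$, all these pairs are still stored, and any older stored pairs are neutral. Either scaling gives $\gamma=\beta+O(C^K/Z)$. Using (16) and the smoothness of (4), we obtain

$$H_j^t=\beta B_{p-1}+O(C^K/Z).$$

Every term of $h_j^t$ comes from an earlier front or from the initial state, except $-\mu_zw_{j-1}^t$. Hence

$$w_j^{t+1}=\mu_z(H_j^t)^{-1}w_{j-1}^t+O(C^KZ^{p-c-2}).$$

Iterating over $j$ and using (15) proves (18), with a larger constant $C$. The same recursion bounds agent $K+1$. The constant is enlarged only $c+1$ times. Claims (a) and (b) follow.

For (c), the ideal pairs change $H^{-1}-\beta^{-1}I$ only on $\Pi$. By (16), the two orthogonal neutral pairs along $n_c$ and $n_{c+1}$ annihilate this difference. The actual pairs leave an error $O(C^K/Z)$, which later neutral pairs cannot increase. Once the pair ending on front $c$ is discarded, all stored pairs are neutral. ∎

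#### C.3. A periodic reference trajectory

We now choose inputs $\bar u,\bar v$ of period $N$, indexed by $1,\dots,N$ and zero where not specified. By (14), the linear model has a unique periodic solution $\bar X$, obtained by summing shifted responses. Note that $1-(1-\nu)^N\asymp1$.

*The plane.* Use (17) for the planar part of $\bar u$, and set

$$\bar v_j^{j+c+1}=\beta(1-b)J\delta G^jn_{c+1}\qquad(1\le j\le K).$$

Let $\eta^t=n_{c+1}^\top\bar\xi^t$ and $\eta_*=\max_t\eta^t$. By (14), $|\eta^t|\le1$ unless $c+1<t\le T$. We claim that

$$\eta_*\ge G^{K/2}.\tag{19}$$

Up to $O(P\delta)$, the values $\eta^1,\dots,\eta^N$ are the response from rest to one period of $\bar v$. Take the $n_{c+1}$-component of this response on the whole tree. Transform it by $\hat w=\sum_tz^{-t}w^t$, with $z=1+K^{-3}$. Equations (11) become

$$\big(\beta_i(z-1)+\bar m\big)\hat w_i+\frac{2z-1}{z-1}\mu(L_s\hat w)_i+\delta_{i0}\frac{k\nu(2z-1)}{z-1+\nu}\hat w_0=\hat v_i,$$

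with $\hat\xi=\nu z\hat w_0/(z-1+\nu)$.

The matrix of this system is strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse is thus entrywise nonnegative. Let $y$ be column $K$ of the inverse. The rows of the system give:

- $y_K\ge1/(CK^3)$, from row $K$;
- $y_1\le Cy_0$, from row $0$;
- $y_{j+1}-2y_j+y_{j-1}=O(K^{-3})y_j$, from rows $1\le j<K$.

Summing the last relation twice yields

$$\max_{j\le K}y_j\le y_0+Ky_1+O(1/K)\max_{j\le K}y_j.$$

So $y_0\ge1/P$. All $\hat v_i$ are nonnegative, and hence $\hat\xi\ge\nu y_0\hat v_K\ge\nu\delta G^K/P$. The supremum of the response is at least $(1-1/z)\hat\xi$, which proves (19).

Put $\varpi=\eta_*/(4T+4)$. By the pigeonhole principle, some interval $(r,r+\varpi)\subset[\eta_*/4,\eta_*/2]$ contains none of the numbers $\eta_*-\eta^t$. Define

$$\mathcal I=\{t:\eta_*-\eta^t\le r\}.$$

This is a nonempty subset of $(c+1,T]$.

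*The third coordinate.* Set $\bar u_3^t=N/|\mathcal I|$ for $t\in\mathcal I$. Then $|\bar\xi_3^t|\le PN$ for all $t$, and

$$\bar\xi_3^t=\alpha(1-\nu)^t+O(1/Z)\qquad(2T<t\le N),\qquad \alpha\asymp1.$$

These later values decrease in steps of order $1/N$. Each of the first $2T$ values is therefore within $N^{-1/2}$ of only $O(\sqrt N)$ consecutive later values. Since $T\sqrt N\ll N$, we can choose $t_*\in[N/4,N/2]$ such that

$$|\bar\xi_3^t-\bar\xi_3^{t'}|\ge N^{-1/2}\qquad\text{for }1\le t\le2T,\quad t_*\le t'\le t_*+2\sqrt N.\tag{20}$$

*The fourth coordinate.* Set $\bar u_4^{t_*}=N^{-2}$. For $t_*+T<t<t_*+N$, this input gives

$$\bar\xi_4^t=\alpha'N^{-3}(1-\nu)^{t-t_*}+O(1/Z),\qquad \alpha'\asymp1.$$

These values are separated by at least $N^{-4}/C$.

We add small inputs whose purpose is to keep the path out of $\mathcal A$ after the pulse. Draw $\bar u_4^t$ independently and uniformly from $[0,\delta]$ for $c+2\le t\le T$. The fourth coordinate of $\bar w_j^{t+j+1}$ is affine in $\bar u_4^t$, with slope of modulus at least $C^{-K}$. Its modulus is thus below $Z^{-1/4}$ with probability at most $C^KZ^{-1/4}/\delta$. A union bound gives a choice for which

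$$\|\bar w_j^t\|\ge Z^{-1/4}\qquad(1\le j\le K,\ \ j+c+3\le t\le T).\tag{21}$$

These inputs move $\bar\xi$ by at most $P\delta\ll N^{-4}$. Combining the fourth-coordinate separation with (20), we get, for $t'\ne t$ within one period,

$$\|\bar\xi^t-\bar\xi^{t'}\|\ge
\begin{cases}N^{-4}/C,&1\le t\le T,\\ N^{-1}/C,&t=t_*.\end{cases}\tag{22}$$

#### C.4. The regularizer

Given a center $x$, a vector $u$ and radii $r_1<r_2$, multiply $\langle u,\xi-x\rangle$ by a smooth radial cutoff. This produces a function supported in the ball of radius $r_2$, with gradient $u$ on the ball of radius $r_1$. Its Hessian is $O(\|u\|r_2/(r_2-r_1)^2)$.

Let $\Gamma$ be the sum of the following such functions, where $\mathbf e_3,\mathbf e_4$ are coordinate vectors.

| Center | Vector | Radii |
|---|---|---|
| $\bar\xi^t$, for $1\le t\le T$ | $\bar u^t-\bar u_3^t\mathbf e_3$ | $N^{-9/2},\ 2N^{-9/2}$ |
| $\bar\xi^{t_*}$ | $N^{-2}\mathbf e_4$ | $N^{-3/2},\ 2N^{-3/2}$ |
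| $\eta_*n_{c+1}$ | $N\mathbf e_3/\lvert\mathcal I\rvert$ | $r+\varpi/3,\ r+2\varpi/3$ |

By (19),

$$\|\nabla^2\Gamma\|\le PN^{-1/2}+PN/\eta_*\le1/2.$$

Also $\|\bar\xi^t-\eta^tn_{c+1}\|\le PN\ll\varpi$. Together with (22), this gives

$$\nabla\Gamma(\xi)=\bar u^t\qquad\text{whenever }\|\xi-\bar\xi^t\|\le\delta.\tag{23}$$

Put $t_0=t_*+\lceil\sqrt N\rceil$. By (20), for $t_0\le t\le t_0+T$, the point $\bar\xi^t$ is at distance at least $N^{-1/2}/C$ from the support of $\Gamma$.

#### C.5. The iterates follow the reference

We use the following observation repeatedly. If the value of $\xi^t$ computed with $u^t=\bar u^t$ satisfies $\nabla\Gamma(\xi^t)=\bar u^t$, then it is the true value, by uniqueness.

*Initialization.* For $x\in\Pi^\perp$, start from

$$\lambda^0=\phi_{\rm hub}^0=-\phi_0^0=kx,$$

with all other variables zero. After one iteration, the state has norm $O(\|x\|)$ and $\xi$-entry $x$. Relabel this time as $t_0$.

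Let $x'$ be the planar part of $\Xi(\bar X^{t_0})$. By Lemma 2(b), $\|x'\|\le C\delta/N$. By Lemma 2(c), we can choose $x=O(1)$ so that $\Xi(X^{t_0})=\Xi(\bar X^{t_0})-x'$. Define

$$\tilde X^t=X^t-\bar X^t+(1-\nu)^{t-t_0}X_*x'.$$

This sequence obeys the linear model with inputs $u-\bar u$ and $v-\bar v$, and $\Xi(\tilde X^{t_0})=0$. The added term vanishes on the path and moves $\xi$ by less than $\delta/2$.

As long as $u=0$, the planar part of $X^t$ stays zero, so $v=0$. Lemma 2 then bounds $\tilde X^t$ by $P$, and its $\xi$-entry by $P/N$. Hence $\xi^t$ avoids the support of $\Gamma$ for $T$ steps, after which $\|\tilde X^t\|\le Z^{-c-3}$. From then on, (23) keeps $u=\bar u=0$ to the end of the period. At the start of the next period,

$$\Xi(\tilde X)=0,\qquad \|\tilde X\|\le Z^{-c-3},\qquad\text{and agents }1,\dots,K\text{ store only neutral pairs.}\tag{24}$$

*One period.* Assume (24) at time $1$, counted modulo $N$. The state then satisfies the hypothesis of Lemma 3. We show by induction on $t$ that $u^t=\bar u^t$ and $v^t-\bar v^t=O(C^K/Z)$, and that $v^t=0$ for $t\ge T/2$.

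If these statements hold before time $t$, then $\Xi(\tilde X^t)=0$ and $\|\tilde X^t\|\le Z^{-1/2}$ by (14). So (23) gives $u^t=\bar u^t$. For agent $j$, there are three ranges of time.

- For $t\le j+c+1$, Lemma 3(b) gives the bound on $v_j^t-\bar v_j^t$.
- For $j+c+2\le t\le T$, Lemma 3(a) and (21) show that $w_j^t\notin\mathcal A$. Since $\|X^t\|\le\|\bar X^t\|+1\le C^K$, Lemma 3(c) gives $v_j^t=O(C^K/Z)$, with a constant independent of $t$. It also gives $v_j^t=0$ for $t\ge T/2$.
- For $T<t\le N+1$, the choice of $T$ bounds both $\tilde X^t$ and the planar part of $\bar w_j^t$ by $Z^{-c-3}$. Again $w_j^t\notin\mathcal A$, and $v_j^t=0$.

Thus (24) holds at time $N+1$, and hence at the start of every later period. In each such period, Lemma 3(a) gives $\|w_K^{K+c+2}\|\ge J\delta G^K/2\ge1$, whereas $\|w_K^1\|\le Z^{-c}$. The iterates do not converge.

Finally, add $\langle kx,w\rangle$ to the hub's cost and subtract $\langle kx,\theta\rangle$ from $g$. Replace $(\phi^t,\lambda^t)$ by $(\phi^t-\phi^0,\lambda^t-\lambda^0)$. These changes preserve $h^t$, the curvature pairs and the primal iterates, and they make every initial variable zero. ∎
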